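# On the necessity of sample splitting in the estimation of the g-functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine learning estimators of the longitudinal g-formula fit $K$ regressions in sequence, each to an outcome built from the preceding fits. With arbitrary learning algorithms, the standard way to justify this is to give each regression its own subsample. Learners that need $m$ observations each then need $Km$ in total. We prove that no method can reduce this cost, even by a constant factor. The lower bound covers every procedure that uses the learners as black boxes, with up to $\exp(m^{\Omega(1)})$ adaptive calls on real, resampled or fabricated data. For fixed $K$, when the treatment probabilities are estimated at rate $n^{-\alpha}$ with $\alpha<1/4$ and the usual product-rate condition holds, root-$n$ estimation is possible with $(1+\gamma)Km$ observations and impossible with $(1-\gamma)Km$, for every $\gamma\in(0,1)$. In Markov models the same threshold separates consistency from constant error, even when $K$ grows like a small power of $m$.

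## 1 Introduction

We seek the number of observations needed to estimate the g-functional of Robins (1986) when the regressions are fitted by algorithms of the analyst's choosing.

Rotnitzky, Robins and Babino (2017), throughout RRB, constructed doubly and multiply robust estimators for this purpose. These regress a pseudo-outcome on the history at each of $K$ visits, going backwards in time. Cross-fitting separates the fitted regressions from the final average, but not from one another. If they share a training sample, the pseudo-outcomes depend on that sample, and a guarantee for i.i.d. data no longer applies. For this reason RRB left their rates as conjectures and offered two repairs. Their two-layer algorithm uses $K$ disjoint training samples, so each regression sees a fraction $1/K$ of the data. Their multi-layer algorithm avoids leaving data unused, at the price of a number of fits exponential in $K$. Qiu, Carone, Luedtke and Gilbert (2025) discuss the same dependence in survival analysis.

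Data can be reused when more is known about the algorithms. Luedtke, Sofrygin, van der Laan and Carone (2017) and van der Laan (2026) treat empirical risk minimizers under Donsker-type conditions. Chen, Syrgkanis and Austern (2022) dispense with the outer split for stable learners. For arbitrary learners one might hope that rotating folds, bagging or adding noise would recover most of the data. Indeed, $K$ adaptively chosen *means* can be estimated with about $\sqrt K$ times the sample needed for one (Bassily et al., 2016).

We show that for regressions there is no saving at all. Suppose each learner has error $m^{-\beta}$ on $m$ i.i.d. observations.

* In the model of RRB, let the treatment probabilities be estimated with error $m^{-\alpha}$, where $\alpha<\min(\beta,1/4)$. The minimax error is of order $m^{-2\alpha}$ throughout the range $(1+\gamma)m\le n\le(1-\gamma)Km$. It falls to $O(m^{-\alpha-\beta}+m^{-1/2})$ once $n\ge(1+\gamma)Km$ (Theorem 1). For larger $\alpha$, one training sample suffices.
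* In Markov models with $K$ as large as a power of $m$, consistent estimation is possible with $(1+\gamma)Km$ observations and impossible with $(1-\gamma)Km$. Even with known treatment probabilities of at least $1/2$, order $Km/\log m$ observations are needed (Theorem 2).

Thus the two-layer algorithm is optimal, including the leading constant.

The upper bounds follow from identities of RRB; our contribution is the lower bound. Two lines of work are closest to it. The structure-agnostic bounds of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025) take the fitted nuisance functions as given, so they do not address the cost of fitting them. Hardt and Ullman (2014) and Steinke and Ullman (2015) use fingerprinting codes to limit data reuse for adaptively chosen means. Their adversary remembers the interaction and chooses the queries. Here the procedure chooses the queries, and the learners have no memory and must succeed on every honest sample. Our construction borrows hidden signs at non-repeating covariate values from Robins and Ritov (1997), and tracing by comparison of neighbouring types from Boneh and Shaw (1998).

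Section 2 defines the problem. Section 3 gives the upper bounds. Section 4 states the main theorems and constructs the least favourable laws and learners. The lemmas are proved in the Appendix.

## 2 Assumptions and the target of inference

We observe $n$ i.i.d. copies of $Z=(L_1,A_1,\ldots,L_K,A_K,L_{K+1})\sim P$. The binary variable $A_k$ indicates that the subject follows a given non-random regime at visit $k$. Let $H_k$ denote the regressors at visit $k$, and let $\psi(H_{K+1})$ be a known outcome with $|\psi|\le1$. Define

$$\eta_{K+1}\equiv\psi,\qquad \eta_k(H_k)\equiv E\{\eta_{k+1}(H_{k+1})\mid H_k,A_k=1\},\qquad \theta\equiv E\{\eta_1(H_1)\}.$$

We write $P^*$ and $E^*$ for the g-formula law, under which the regime is enforced, and put $\|f\|_k^2\equiv E\{A_kf(H_k)^2\}$.

### 2.1 Models

**Model 1.** *Full history.* This covers Examples 1–3 of RRB. Here $H_k=(L_1,\ldots,L_k)$ and $A_0=1$. After the first $A_k=0$, all later $A_j$ are zero and later covariates take a null value. Let $h_k\equiv P(A_k=1\mid H_k,A_{k-1}=1)$. The analyst holds fixed functions $\widehat h_k$, for instance fitted on other data. We take $K$ and $\sigma\in(0,1)$ fixed and assume

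$$\sigma\le h_k,\widehat h_k\le1,\qquad E\{A_{k-1}(\widehat h_k-h_k)^2\}\le\Delta^2 .$$

**Model 2.** *Markov.* This is the usual model for long follow-up and off-policy evaluation. Here $H_k=L_k$, and the law of $L_{k+1}$ given the past depends only on $(L_k,A_k)$. Subjects may leave and rejoin the regime. For a fixed $B\ge4$ we assume

$$P^*(L_k\in\cdot)\le B\,P(L_k\in\cdot,\,A_k=1),\qquad k=1,\ldots,K.$$

### 2.2 Learners and procedures

A *learner* $\mathcal A_k$ maps a finite list of triples $(H_k,A_k,V)$ to a function of $H_k$ with values in $[-1,1]$. We call $V$ the label. A *labelling* is a joint law of $(H_k,A_k,V)$ with $|V|\le M$ under which $(H_k,A_k)$ has its law under $P$. Given a labelling, let $v\equiv E(V\mid H_k,A_k=1)$, and let $\widehat f$ be the output of $\mathcal A_k$ on $m$ i.i.d. draws.

**Condition O.** For every $k$ and every labelling,
$$\{E\|\widehat f-\eta_k\|_k^2\}^{1/2}\le C\|v-\eta_k\|_k+\epsilon .$$

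An oracle inequality for estimating $v$, with leading constant $C_0$ over a class containing $\eta_k$, gives Condition O with $C=C_0+1$.

**Condition R.** If $V=f(H_{k+1})$, where $f$ is a fixed possible output of $\mathcal A_{k+1}$ (or $f=\psi$ when $k=K$), then $\{E\|\widehat f-v\|_k^2\}^{1/2}\le\epsilon$.

Condition R bounds the residuals that RRB denote by $\mathbf R_{DR,k}$. It is the black-box form of the completeness assumption for fitted value iteration (Munos and Szepesvári, 2008).

An *instance* of Model 1 consists of $P$, $\widehat h$ and learners satisfying Condition O. An instance of Model 2 consists of $P$ and learners satisfying both conditions. The constants $C\ge2$ and $M\ge1$ are fixed, with $M\ge2\sigma^{-K}$ in Model 1.

A *procedure* receives the sample, the parameters of the problem and, in Model 1, $\widehat h$. It may randomize and compute without limit. It may call the learners adaptively, in any order and on any lists, and each call returns the entire fitted function. It has no other access to the learners. It ends by reporting $\widehat\theta$.

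## 3 Estimation with disjoint training samples

In Model 1, for $f=(f_1,\ldots,f_K)$ bounded by 1, the multiply robust pseudo-outcomes are

$$Q_{K+1}(f)\equiv\psi,\qquad Q_k(f)\equiv f_k+\frac{A_k}{\widehat h_k}\{Q_{k+1}(f)-f_k\}.$$

Since $|Q_k|+1\le\max\{2,(|Q_{k+1}|+1)/\sigma\}$, they are bounded by $M$.

**Algorithm 1** *(the two-layer algorithm of RRB, with one outer split).* Set aside $K$ disjoint subsamples of size $m$. For $k=K,\ldots,1$, let $\widehat\eta_k$ be the output of $\mathcal A_k$ on the $k$th subsample. In Model 1 use the labels $A_kQ_{k+1}(\widehat\eta)$, and report the mean of $Q_1(\widehat\eta)$ over the remaining observations. In Model 2 use the labels $\widehat\eta_{k+1}$, with $\widehat\eta_{K+1}=\psi$, and report the corresponding mean of $\widehat\eta_1$.

**Algorithm 2** *(one training sample, Model 1).* Proceed in the same way, but run all the learners on a single subsample of size $m$, with the inverse probability weighted labels $A_kQ_{k+1}(0)$.

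**Proposition 1.** Let $n_0$ be the number of remaining observations. In Model 1 the root mean squared error of Algorithm 1 is $O(\Delta\epsilon+n_0^{-1/2})$, and that of Algorithm 2 is $O(\Delta\epsilon+\Delta^2+n_0^{-1/2})$. In Model 2 that of Algorithm 1 is at most $\sqrt BK\epsilon+n_0^{-1/2}$.

**Proof of Proposition 1.** In Model 1 put $\rho_k=h_k/\widehat h_k$ and $b_k=E\{Q_{k+1}(f)\mid H_k,A_k=1\}-\eta_k$, where $H_0$ is empty and $\eta_0=\theta$. Then $b_K=0$ and

$$b_{k-1}=E^*\{(1-\rho_k)(f_k-\eta_k)+\rho_kb_k\mid H_{k-1}\}.$$

Iterating gives Lemma 2 of RRB:

$$b_k=\sum_{j>k}E^*\{\rho_{k+1}\cdots\rho_{j-1}(1-\rho_j)(f_j-\eta_j)\mid H_k\}.\tag{1}$$

By positivity, $\|\cdot\|_k$ is equivalent to the $L_2(P^*)$ norm, and $1-\rho_j$ has norm $O(\Delta)$. Let $e_k^2=E\|\widehat\eta_k-\eta_k\|_k^2$.

In Algorithm 1 the $k$th labelled sample is i.i.d. given the preceding fits. Condition O and (1) give $e_k\le\epsilon+O(\sum_{j>k}e_j)$, so $e_k=O(\epsilon)$. In Algorithm 2 they give $e_k=O(\epsilon+\Delta)$. By Cauchy–Schwarz the drift $b_0$ has root mean square $O(\Delta\sum_ke_k)$. The final average contributes $O(n_0^{-1/2})$.

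In Model 2 let $v_k=E(\widehat\eta_{k+1}\mid L_k,A_k=1)$, with the fits held fixed. The drift telescopes to $\sum_kE^*(\widehat\eta_k-v_k)$, whose absolute value is at most $\sqrt B\sum_k\|\widehat\eta_k-v_k\|_k$. Now apply Condition R. ∎

## 4 The sample size needed by arbitrary procedures

### 4.1 Main results

Fix $\beta\in(0,1/2)$ and $\gamma\in(0,1)$, and put

$$\epsilon=m^{-\beta},\qquad c=\min(\beta,1-2\beta)/60.$$

All limits are as $m\to\infty$. **Procedures may make up to $\exp(m^{2c})$ calls.** Let $\mathcal R(n)$ be the infimum over procedures of the supremum over instances of the root mean squared error.

**Theorem 1.** In Model 1 let $\Delta=m^{-\alpha}$ with $0\le\alpha<\min(\beta,1/4)$.

1. If $n\ge(1+\gamma)Km$, then $\mathcal R(n)=O(m^{-\alpha-\beta}+m^{-1/2})$.
2. If $n\le(1-\gamma)Km$, then $\mathcal R(n)\ge c_1m^{-2\alpha}$ for large $m$, where $c_1>0$ depends only on $K$ and $\sigma$. This order is attained if also $n\ge(1+\gamma)m$.

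The restriction on $\alpha$ is sharp. If $\alpha\ge\min(\beta,1/4)$, Algorithm 2 attains the rate in part 1 with $(1+\gamma)m$ observations.

As an example take $\alpha=1/5$ and $\beta=2/5$, so that the product-rate condition holds. The error is $O(m^{-1/2})$ just above $n=Km$ and at least of order $m^{-2/5}$ just below it.

**Theorem 2.** In Model 2 let $1\le K\le m^c$.

1. If $n\ge(1+\gamma)Km$, then $\mathcal R(n)\le\sqrt BKm^{-\beta}+(\gamma m)^{-1/2}\to0$.
2. If $n\le(1-\gamma)Km$, every procedure has an instance on which $|\widehat\theta-\theta|\ge1/8$ with probability at least $1/2-o(1)$.
3. If $K\ge5\log_2m$ and $n\le Km/(20\log_2m)$, the conclusion of part 2 holds even when the probabilities of $A_k=1$ given the whole past are known and at least $1/2$.

**Remark 1.** The case $\alpha=0$ of Theorem 1 has wrong treatment models and learnable regressions. So ordinary double robustness already requires $K$ training samples. By (1), Algorithm 1 remains consistent if Condition O holds only at the visits where $\widehat h_k\ne h_k$. Hence $2^K$ robustness costs no more data than double robustness.

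**Remark 2.** The learners constructed below are artificial and depend on $P$. The theorems limit what any procedure can guarantee from i.i.d. error bounds at sample size $m$. They do not say that a particular algorithm fails when data are reused. Nor do they make splitting costly for a learner that is nearly as accurate with $m/K$ observations. However, an entropy bound on the fitted functions is not by itself enough: each of our learners has only $\exp\{O(m^{3c})\}$ possible outputs.

### 4.2 The least favourable laws

Put $\lambda=\lceil m^c\rceil$, $N=\lambda^3$ and $N_0=m^{10}$, and let $p\in[\epsilon^2,1]$. Each subject has an identifier of one of three kinds.

* With probability $p/2$ it is *ordinary*, uniform on $\{1,\ldots,2N_0\}$.
* With probability $(1+\gamma/2)\lambda/m$ it is a *token*, uniform on a separate copy of $\{1,\ldots,N\}$.
* Otherwise it is blank.

Each identifier has a password, drawn once and independently from the uniform law on $(0,1)$. Let $X$ be the pair (identifier, password), and set $L_k=(X,S_k)$ and $\psi=S_{K+1}$. Subjects who are not ordinary have $S_k=0$ and $A_k=1$ for all $k$.

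Each ordinary identifier $x$ has independent fair signs $\xi_1(x),\ldots,\xi_K(x)$, also drawn once. Put $\xi_{K+1}(x)=1$. A subject with identifier $x$ is generated as follows.

1. Let $T_0=b$ if $x$ is even, where $b\in\{-1,1\}$ is a parameter. If $x$ is odd, let $T_0$ be an unobserved fair sign.
2. Draw a set $\mathcal J\subset\{0,\ldots,K\}$, independently of all the above.
3. For $k=0,\ldots,K$, let $T_{k+1}=T_k$ if $k\in\mathcal J$. Otherwise let $T_{k+1}$ be a fresh fair sign.
4. Put $S_k=\xi_k(x)T_k$.

We use three designs for $\mathcal J$ and the treatments. In each, the visits are grouped into $s$ consecutive *levels*, with $\ell(k)$ the level of visit $k$. We set $\ell(0)=0$ and $\ell(K+1)=s+1$.

**Design 1** *(Theorem 1).* Let $p=\Delta^2$, $q=(1-\sigma)/2$, $s=K$ and $\ell(k)=k$. Take $\mathcal J=\{J\}$, where $J\le K$ and $\Pr(J=k\mid J\ge k)=q$ for $k<K$. Put $A_k=1\{J\ge k\}$, and replace covariates after drop-out by the null value. Then $\eta_k=q^{K-k}T_k$ for ordinary subjects, and $\theta=bq^Kp/4$.

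The odds of drop-out given the history are at most $2q/(1-q)$, so $h_k\ge1-2q=\sigma$. Take $\widehat h_k\equiv1$. It differs from $h_k$ only for ordinary subjects, so Model 1 holds.

**Design 2** *(Theorem 2, part 2).* Let $p=1$, $s=K$ and $\ell(k)=k$. With equal probabilities, $\mathcal J$ consists of the even or of the odd integers in $\{0,\ldots,K\}$. Put $A_k=1\{k\in\mathcal J\}$. Then $\eta_k=T_k$ for ordinary subjects, and $\theta=b/8$.

**Design 3** *(Theorem 2, part 3).* Let $p=1$, $d=\lceil4\log_2m\rceil$ and $s=\lfloor K/d\rfloor$, with at least $d$ visits in each level. The set $\mathcal J$ contains 0, and contains each $k\ge1$ independently with probability $1/2$. Put $A_k=1\{k\in\mathcal J\}$. Then $\eta_k=T_k$ for ordinary subjects, and $\theta=b/4$.

Designs 2 and 3 are Markov. In both, given an ordinary $x$, each value of $T_k$ that is possible under $P^*$ occurs jointly with $A_k=1$ with probability at least $1/4$. So Model 2 holds.

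In all three designs $\eta_k=0$ for subjects who are not ordinary. For ordinary subjects $\eta_k=a_kT_k$, and $A_k$ is independent of $x$. Both $a_k$ and $\Pr(A_k=1\mid x)$ lie in $[a,1]$, where $a=q^K$ in Design 1 and $a=1/2$ otherwise.

Join $k$ to $k+1$ whenever $k\in\mathcal J$, and call the resulting intervals of $\{0,\ldots,K+1\}$ *runs*. Call a subject *short* if none of its runs meets three levels. In Designs 1 and 2 all ordinary subjects are short. In Design 3 a subject fails to be short only if $\mathcal J$ contains one of the levels $1,\ldots,s$ entirely. This has probability at most $s2^{-d}\le m^{-3}$.

### 4.3 The least favourable learners

The data relate the hidden signs only at neighbouring levels, so a procedure must work back from level $s$ to level 1. A learner at level $l$ will return $\eta_k$, except that it is set to zero on a small set. That set encodes a collection of

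$$g_l\equiv(s-l+1)\lambda$$

tokens. The learner recovers $g_{l+1}$ tokens from its labels and insists on finding $\lambda$ others in its list. An independent sample of size $m$ supplies them. A sample of size $(1-\gamma)sm$ contains fewer than $g_1=s\lambda$ tokens in all.

There are two difficulties. The procedure could combine many fits to reduce the number of tokens that can be recovered. It could also probe a learner to discover the encoding. The next two lemmas deal with these in turn.

For a multigraph $\Gamma$ whose edges are coloured by tokens, let $\Gamma-G$ be the result of deleting the edges with colours in $G$. Put $N_1=N^6$.

**Lemma 1.** For large $N$ and $1\le g\le N$ there is a coloured multigraph $\Gamma$ with at most $N_1$ vertices, among them $\bot$ and $\top$, such that $\bot$ and $\top$ are disconnected in $\Gamma-G$ if and only if $|G|\ge g$.

For $l<s$ let $\Gamma_l$ be this graph with $g=g_{l+1}$. Let $\Gamma_s$ consist of the single vertex $\top$. In each graph give every vertex $u\ne\top$ the weight

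$$w_u=w_0\equiv\epsilon^2/(100pN_1),$$

and give $\top$ the weight that makes the total 1. Thus $w_\top\ge0.99$. Write $w(U)$ for the weight of a vertex set $U$.

For each $l\in\{1,\ldots,s\}$ and each ordinary $x$ of the same parity as $l$, draw independently a *type* $u_l(x)$ from the vertices of $\Gamma_l$, with these weights. The passwords, signs and types together form the *secret*.

Let $\ell(k)=j$, and let $G$ be a set of $g_j$ tokens. Say that $G$ *erases* $x$ at level $j$ if $u_l(x)$ is disconnected from $\top$ in $\Gamma_l-G$ for some $l\in\{j-1,j,j+1\}$ for which $u_l(x)$ is defined. For ordinary $x$, whatever the password, put

$$f_{k,G}(H_k)\equiv a_k\,\xi_k(x)\,S_k\,1\{G\text{ does not erase }x\text{ at level }j\}.$$

Put $f_{k,G}=0$ for all other identifiers.

Next let $t=a/5$ and $\nu=t/(12N_1)$. For a given graph, list the distinct values of $w(U)$ as $0=y_0<y_1<\cdots$. There are at most $2N_1$ of them. Let $\Psi$ be the piecewise linear function with $\Psi(0)=0$ and slope $t-3\nu i$ on $[y_{i-1},y_i]$.

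**Lemma 2.** Let $R$ be any real function on the vertices, and let $U$ maximize

$$\sum_{u\in U}w_uR(u)-\Psi\{w(U)\}\tag{2}$$

over all vertex sets. Then for some $\tau\in[t/2,t]$ we have $R\ge\tau$ on $U$ and $R\le\tau-3\nu$ off $U$.

**Algorithm 3** *(the learner $\mathcal A_k$, with $l=\ell(k)$).*

a) Keep at most the first $m$ entries of the list and clip their labels to $[-M,M]$. Discard entries with $A_k\ne1$ or a wrong password.

b) Select the entries that have $S_k=\pm1$ and an ordinary identifier of the parity of $l$, keeping only the first such entry for each identifier. If there are fewer than $m'\equiv\lfloor apm/8\rfloor$, return 0. Otherwise use the first $m'$ to compute, for each vertex $u$ of $\Gamma_l$,
$$\widehat R(u)=\frac1{m'w_u}\sum_{i=1}^{m'}V_i\,S_{k,i}\,\xi_k(x_i)\,1\{u_l(x_i)=u\}.$$

c) Let $U$ be the first maximizer of (2) with $R=\widehat R$, in a fixed order. If $\top\notin U$, return 0.

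d) Let $D$ consist of the $g_{l+1}$ smallest colours on the edges leaving $U$. If there are fewer, let $D=\{1,\ldots,g_{l+1}\}$.

e) If the entries surviving step (a) contain $\lambda$ distinct tokens outside $D$, add the first $\lambda$ of them to $D$ to form $G$, and return $f_{k,G}$. Otherwise return 0.

These learners are deterministic, have no memory and do not depend on $b$.

**Lemma 3.** With probability $1-o(1)$ over the secret, for both values of $b$, the learners satisfy Condition O with $C=2$. In Designs 2 and 3 they also satisfy Condition R.

**Lemma 4.** Let $n\le(1-\gamma)sm$. For any procedure, consider the law of $\widehat\theta$ averaged over the secret. The total variation distance between these laws under $b=1$ and $b=-1$ is $o(1)$, uniformly over procedures.

**Proof of Theorems 1 and 2.** The upper bounds follow from Proposition 1. In each design $\theta=b|\theta|$, where $|\theta|$ does not depend on the secret. If $n\le(1-\gamma)sm$, Lemma 4 gives

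$$\Pr\nolimits_{b=1}(\widehat\theta\le0)+\Pr\nolimits_{b=-1}(\widehat\theta\ge0)\ge1-o(1).$$

By Lemma 3, some $b$ and some secret therefore define an instance on which $|\widehat\theta-\theta|\ge|\theta|$ with probability at least $1/2-o(1)$.

For Theorem 1 use Design 1, where $p\ge\epsilon^2$ because $\alpha<\beta$, and $|\theta|=q^Km^{-2\alpha}/4$. For part 2 of Theorem 2 use Design 2. For part 3 use Design 3 with $\gamma=1/2$, noting that $s\ge K/(10\log_2m)$. ∎

## 6 Appendix

Below, $\kappa$ denotes a positive constant that may change from line to line. It and the implied constants depend only on $a,M,\beta$ and $\gamma$. We use throughout that $s\le\lambda$, $N_1=\lambda^{18}$ and $pm\ge m\epsilon^2\ge m^{60c}$.

### 6.1 Proof of Lemma 1

Valiant (1984) proved that the majority of $r$ bits is computed by a formula of AND and OR gates, without negations, having $O(r^{5.3})$ leaves. Fix $N+1$ of the inputs to the majority of $2N+1$ bits and simplify. This gives such a formula for $1\{|G|\ge g\}$ in the variables $1\{i\in G\}$, with fewer than $N^6$ leaves for large $N$.

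Represent a leaf $1\{i\in G\}$ by a single edge of colour $i$ between two terminals. Represent AND by parallel composition and OR by series composition. By induction, deleting the colours in $G$ disconnects the terminals exactly when the formula is true. The graph is connected, so it has at most one more vertex than it has edges. ∎

### 6.2 Proof of Lemma 2

Let $w(U)=y_i$ and $\tau=t-3\nu i$. Since $i\le2N_1$, we have $\tau\in[t/2,t]$. The slopes of $\Psi$ are at least $\tau$ to the left of $y_i$ and at most $\tau-3\nu$ to its right.

If $u\in U$, removing $u$ does not increase (2). Hence
$$w_uR(u)\ge\Psi(y_i)-\Psi(y_i-w_u)\ge w_u\tau.$$
If $u\notin U$, adding $u$ does not increase (2). Hence
$$w_uR(u)\le\Psi(y_i+w_u)-\Psi(y_i)\le w_u(\tau-3\nu).\qquad∎$$

### 6.3 Proof of Lemma 3

By Hoeffding's inequality, with probability $1-o(1)$ the following holds for every $l$: among the $N_0$ ordinary identifiers of the parity of $l$, the fraction with $u_l(x)\ne\top$ is at most $2N_1w_0\le0.02$. Fix such a secret.

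Only identifiers with a type other than $\top$ can be erased. So for every level and every $G$,

$$P(X\text{ is erased})\le3\cdot\frac p4\cdot2N_1w_0\le\frac{\epsilon^2}{16},\qquad\text{and hence}\qquad\|f_{k,G}-\eta_k\|_k\le\frac\epsilon4.\tag{3}$$

Fix $k$ and a labelling, and put $l=\ell(k)$. The output is either 0 or some $f_{k,G}$. If $\|v-\eta_k\|_k\ge\|\eta_k\|_k/2$, Condition O follows at once from (3). Suppose instead that

$$\|v-\eta_k\|_k<\|\eta_k\|_k/2.\tag{4}$$

We show that the learner returns 0 with probability $O(m^{-8})$.

*Step (b).* Let $F$ be the event that $A_k=1$ and the identifier is ordinary with the parity of $l$. Then $mP(F)\ge apm/4\ge2m'$. So at least $m'$ entries lie in $F$, except with probability $e^{-\kappa pm}$. An ordinary identifier is repeated with probability at most $m^2/N_0=m^{-8}$. Outside these events, the entries used agree with the first $m'$ members of $F$ in an infinite i.i.d. sequence. Those are i.i.d. draws from the labelling conditioned on $F$.

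*Step (c).* We have $\|\eta_k\|_k^2=2a_k^2P(F)$, so (4) gives $E\{(v-\eta_k)^2\mid F\}<a_k^2/2$. Since $S_k\xi_k(x)=T_k$ and $\eta_kT_k=a_k$,

$$E[VT_k1\{u_l(x)=\top\}\mid F]\ge0.98\,a_k-a_k/\sqrt2\ge a/4.$$

By Hoeffding's inequality, $\widehat R(\top)>t=a/5$ except with probability $e^{-\kappa pm}$. Lemma 2 then forces $\top\in U$.

*Step (e).* The number of token entries is binomial with mean $(1+\gamma/2)\lambda$. It is at least $\lambda'=\lceil(1+\gamma/4)\lambda\rceil$, except with probability $e^{-\kappa\lambda}$. Condition on the positions of these entries and on all the other entries. This fixes $D$ and leaves the tokens i.i.d. uniform.

Given its predecessors, each of the first $\lambda'$ tokens lies in $D$ or repeats an earlier token with probability at most $(s+2)\lambda/N\le3/\lambda$. So at most $\gamma\lambda/4$ of them do so, except with probability $e^{-\kappa\lambda}$. Step (e) then succeeds.

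Combining these bounds with (3), under (4) and for large $m$,

$$\{E\|\widehat f-\eta_k\|_k^2\}^{1/2}\le\epsilon/2.\tag{5}$$

This proves Condition O.

Consider Condition R in Designs 2 and 3, where $\|\eta_k\|_k=1/2$. If $f=0$, then $\widehat R\equiv0$ whenever it is computed, so $U$ is empty by Lemma 2 and the output is $0=v$. If $f=f_{k+1,G}$, then $v$ equals $\eta_k$ except on erased identifiers, where it vanishes. If $k=K$, then $v=\eta_K$. In the last two cases $\|v-\eta_k\|_k\le\epsilon/4$ by (3). Thus (4) holds, and (5) and the triangle inequality give Condition R. ∎

### 6.4 Proof of Lemma 4

We define a collection of variables $\mathcal V$ that carries no information about $b$ on an event of probability $1-o(1)$. We then show that, with high probability, all the answers of the learners can be computed from $\mathcal V$. In this proof, probabilities include the randomness of the secret.

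**Step 1: the variables $\mathcal V$.** Let $G_0$ be the set of tokens in the sample. Call the connected components of $\Gamma_l-G_0$ *cells*. Say that $x$ is *masked* at level $j$ if $u_l(x)$ is defined and lies in the cell of $\bot$ for some $l\in\{j-1,j,j+1\}$ with $l<s$. Let $\mathcal V$ consist of:

* the sample, the sets $\mathcal J$ of its ordinary subjects, and the procedure's random seed;
* the cell of $u_l(x)$, for every $l$ and $x$ for which it is defined;
* the sign $\xi_k(x)$, whenever $\ell(k)\ge2$ and $x$ is not masked at level $\ell(k)$.

Let $\mathcal E$ be the event, determined by $\mathcal V$, that:

1. no ordinary identifier is sampled twice, and all sampled ordinary subjects are short;
2. $|G_0|<s\lambda$;
3. for every $l$ and every cell $\mathfrak c$ of $\Gamma_l$, at most $smp\,w(\mathfrak c)$ sampled identifiers have $u_l(x)\in\mathfrak c$.

Property 1 fails with probability at most $n^2/N_0+nm^{-3}=o(1)$. The number of sampled token subjects is binomial with mean at most $(1-\gamma/2)s\lambda$, so property 2 fails with probability $o(1)$. For each vertex $u$, the number of distinct sampled identifiers of type $u$ is dominated by a binomial variable with mean at most $smpw_u/4$. It exceeds $smpw_u$ with probability at most $\exp(-\kappa mpw_0)\le\exp(-\kappa m^{42c})$. A union bound over the at most $sN_1$ vertices gives property 3. Hence $\Pr(\mathcal E)=1-o(1)$.

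**Step 2: three facts that hold on $\mathcal E$.**

*(i) Given $\mathcal V$, the signs and types of different ordinary identifiers are independent. Moreover $u_l(x)$ is independent of the signs of $x$, and has law $w_u/w(\mathfrak c)$ on its cell $\mathfrak c$.*

To see this, first condition on the sampled identifiers, their passwords, the sets $\mathcal J$ and the seed. This fixes the cells. The triples (types of $x$, signs of $x$, record of the subject with identifier $x$, if any) are then independent across $x$. Within a triple, the types are independent of each other and of the other two members. The rest of $\mathcal V$ reveals, separately for each $x$, its cells, its record, and a set of its signs that is determined by its cells. This gives (i).

*(ii) If $\ell(k)=l<s$, $x$ is sampled and $u_l(x)$ lies in the cell of $\bot$, then $E\{\xi_k(x)\mid\mathcal V\}=0$.*

Consider the run containing $k$ for the subject with identifier $x$. It lies within levels $l-1,l,l+1$, so it does not contain $K+1$. It contains 0 only if $l=1$, and then $x$ is odd and $T_0$ is an unobserved fair sign. Reverse $T_j$ throughout this run, and reverse $\xi_j(x)$ for every $j\ge1$ in it. This preserves the joint law and every $S_j$. It also preserves $\mathcal V$, because $x$ is masked at these levels. It reverses $\xi_k(x)$, which proves (ii).

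*(iii) The law of $\mathcal V$, restricted to $\mathcal E$, is the same for $b=1$ and $b=-1$.*

For every sampled even $x$, make the same reversal on the run containing 0. This carries the law under $b$ to the law under $-b$. The run lies within levels 0 and 1, and no sign of level 1 belongs to $\mathcal V$. So $\mathcal V$ is unchanged.

**Step 3: simulated learners.** Call a vertex set of $\Gamma_l$ *admissible* if it is a union of cells and does not contain $\bot$. Define simulated learners by making three changes to Algorithm 3:

* a password is accepted exactly when it appears with that identifier in the sample;
* step (c) maximizes over admissible sets only;
* at level 1 the answer is always 0.

We claim that their answers are functions of the list and $\mathcal V$. Let $l=\ell(k)\ge2$. For admissible $U$,

$$\sum_{u\in U}w_u\widehat R(u)=\frac1{m'}\sum_{i=1}^{m'}V_iS_{k,i}\,\xi_k(x_i)\,1\{u_l(x_i)\in U\}.$$

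The indicators are determined by the cells. Because $x_i$ has the parity of $l$, neither $u_{l-1}(x_i)$ nor $u_{l+1}(x_i)$ is defined. So $u_l(x_i)\in U$ implies that $x_i$ is not masked at level $l$. The sum can therefore be computed from the list and $\mathcal V$.

Next, at any level, suppose that $U$ is admissible and contains $\top$. All the edges leaving $U$ have colours in $G_0$. If $l<s$, these edges separate $\top$ from $\bot$, so by Lemma 1 they carry at least $g_{l+1}$ colours. If $l=s$, then $D$ is empty. In either case $D\subset G_0$. Accepted tokens also lie in $G_0$. Therefore

$$\text{any set }G\text{ formed in step (e) satisfies }G\subset G_0\text{ and }|G|=g_l.\tag{6}$$

For such a $G$, the cells of $x$ determine whether it is erased. Suppose $x$ is masked at level $l$, through the graph $\Gamma_{l'}$. Then $u_{l'}(x)$ is connected to $\bot$ in $\Gamma_{l'}-G$. Since $l\le l'+1$, we have $|G|\ge g_{l'+1}$, so $\bot$ is disconnected from $\top$ in that graph. Hence $x$ is erased. For $l\ge2$, the function $f_{k,G}$ thus involves only signs in $\mathcal V$. This proves the claim.

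**Step 4: the simulation is faithful.** Run the procedure with the simulated learners. Every list it submits, and its final output, are then functions of $\mathcal V$. Condition on $\mathcal V$, on the event $\mathcal E$, and fix one call, to a learner $\mathcal A_k$ of level $l$. We compare its answer with that of the true learner on the same list.

The passwords of unsampled identifiers are independent of $\mathcal V$ and continuously distributed. So almost surely the two learners accept the same entries. If step (b) returns 0, they agree. Otherwise $x_1,\ldots,x_{m'}$ are distinct sampled identifiers. By (i), for a vertex $u$ in the cell $\mathfrak c$,

$$E\{\widehat R(u)\mid\mathcal V\}=\frac1{m'w(\mathfrak c)}\sum_{i:\,u_l(x_i)\in\mathfrak c}V_iS_{k,i}\,E\{\xi_k(x_i)\mid\mathcal V\}\equiv r(\mathfrak c).$$

This depends on $u$ only through its cell. By (ii), it vanishes on the cell of $\bot$.

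The summands of $\widehat R(u)$ are conditionally independent and bounded by $M/(m'w_u)=O\{1/(mpw_0)\}$. By property 3 of $\mathcal E$, their variances sum to at most

$$smp\,w(\mathfrak c)\cdot\frac{w_u}{w(\mathfrak c)}\cdot\frac{M^2}{(m'w_u)^2}=O\Big(\frac s{mpw_0}\Big).$$

Bernstein's inequality now gives

$$\Pr\{|\widehat R(u)-r(\mathfrak c)|>\nu\mid\mathcal V\}\le2\exp\Big(-\kappa\frac{\nu^2mpw_0}{s}\Big)\le2\exp\Big(-\kappa\frac{m\epsilon^2}{sN_1^3}\Big)\le2e^{-\kappa m^{5c}}.\tag{7}$$

Suppose that no vertex has such a deviation. Then $\widehat R$ varies by at most $2\nu$ within each cell, and $\widehat R(\bot)\le\nu<t/2$ if $l<s$. By Lemma 2, a maximizer of (2) can neither split a cell nor contain $\bot$. So every maximizer is admissible.

For $l\ge2$, the true and simulated learners therefore choose the same $U$ and give the same answer. For $l=1$, a non-zero answer would require $|G_0|\ge g_1=s\lambda$ by (6), contrary to property 2 of $\mathcal E$. So both return 0.

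Sum (7) over the vertices and the calls. The answers agree at every call of the simulated run, except with conditional probability at most

$$2N_1\exp(m^{2c}-\kappa m^{5c})=o(1).$$

When they all agree, induction on the calls shows that the true run coincides with the simulated run. Under either value of $b$, then, $\widehat\theta$ equals the same function of $\mathcal V$ with probability $1-o(1)$. Together with (iii) and $\Pr(\mathcal E)=1-o(1)$, this proves the lemma. ∎
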